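\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{\Large\textbf{A Short Proof of the Validity of a Generative Learning Test\\ for the Markov Property in Time Series}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many time series methods rest on the Markov property. Zhou, Shi, Li and Yao (2023) proposed to test it with a forward and a backward conditional generator, and their main theorem states that the test has asymptotically exact size. We give a short, self-contained proof of this theorem. The number of lags may be proportional to the sample size, and the number of frequencies may grow polynomially. The proof replaces the high-dimensional martingale central limit theorem by a Stein identity, obtained by deleting a logarithmic window of observations. It uses no blocking, and its tools are Hoeffding's lemma, Taylor's formula and Gaussian integration by parts. It also needs weaker conditions on the variances and on the number of simulated samples. Consistency against fixed alternatives follows in a few lines.
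\end{abstract}

\section{Introduction}

A time series is Markov if its current value carries all the information that its history holds about its future. Models in economics, finance and reinforcement learning routinely assume this, so it is useful to have tests of the assumption whose guarantees are easy to verify.

\citet{CH12} based such a test on the conditional characteristic function (CCF). \citet{Shi20} combined a forward and a backward CCF into a doubly robust statistic for Markov decision processes. \citet{Zhou23}, henceforth ZSLY, treated a single time series and estimated both CCFs with conditional generators. Their main guarantee, Theorem~5 in the arXiv version, is that the rejection probability under the null hypothesis tends to the nominal level whenever the generators converge at a polynomial rate faster than $T^{-1/4}$. More recently, \citet{Xie26} studied a different, self-normalized test built from generators.

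The only proof of ZSLY's theorem that we know is the original one, which follows \citet{Shi20}. It controls the estimation error by blocking, Berbee's coupling, a Bernstein bound and the martingale inequality of \citet{BT08}. It then uses the high-dimensional martingale central limit theorem of \citet{BO18}, a Gaussian comparison, and Nazarov's inequality. That central limit theorem requires a bound on the predictable covariance in the positive semidefinite order, whereas ZSLY check entrywise closeness. \citet{SS26} have since obtained a sharp theorem that needs only entrywise closeness, by a long argument. Limit theorems for mixing vectors \citep{CCW24} do not apply directly, because one summand may involve observations that are a constant fraction of the sample apart.

In this article we prove the theorem without any of these results. Three observations make this possible.

First, the $L_1$ error of a generator bounds the error of its CCF at all frequencies at once. The second-order remainder is therefore bounded by a single scalar average, and Markov's inequality suffices for it. Dropping $O(\log T)$ summands separates the training data from the test data, after which the two first-order remainders are martingales in opposite directions of time.

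Second, each observation enters at most four summands of any coordinate of the oracle statistic, however large the lag. Deleting the observations in a window $[t,t+r)$ therefore changes the statistic very little, and what remains is almost orthogonal to the $t$th summand. This gives an approximate Stein identity. Its kernel has exactly the right mean, and it concentrates because it has bounded differences. The predictable covariance never appears.

Third, the Gaussian vector that defines the critical value satisfies the same identity, with the estimated covariance as its kernel. One interpolation thus handles both the statistic and the critical value.

The devices themselves are known. Deleting a neighborhood goes back to \citet{Stein72}, and \citet{Haf17} applied Stein's method to summands that involve distant times. For its combination with Gaussian interpolation, smooth maxima and Stein kernels, see \citet{Rol13}, \citet{CCK13} and \citet{FK21}. Bounding a remainder by a product of errors is standard in double machine learning \citep{DML18}, and \citet{Sem23} leave gaps between folds. The three-term expansion of the remainder and the orthogonality of different lags are taken from ZSLY. The sources of our three auxiliary lemmas are given where we prove them. Our contribution is the short route from these devices to the theorem.

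Section~\ref{sec:hyp} recalls the hypotheses and the residuals, and Section~\ref{sec:test} the test. Section~\ref{sec:theory} states the results and compares their conditions with those of ZSLY, including the points at which the printed statement must be read as its proof reads it. The proofs are in the Appendix.

\section{Hypotheses and Test Statistic}\label{sec:hyp}

\subsection{Hypotheses}

Let $(X_t)_{t\ge1}$ be a strictly stationary series in $\R^d$ with marginal law $\pi$, observed up to time $T$. The null hypothesis $H_0$ is that, for every $t$, the conditional law of $X_{t+1}$ given $X_1,\ldots,X_t$ depends only on $X_t$. Equivalently, the past and the future are conditionally independent given the present.

\subsection{Doubly robust test statistic}

Let $f^*_+(\cdot|x)$ and $f^*_-(\cdot|x)$ be the conditional densities of $X_{t+1}$ and of $X_{t-1}$ given $X_t=x$. Let $\varphi^*(\cdot|x)$ and $\psi^*(\cdot|x)$ be their characteristic functions. The forward and backward residuals are
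\[
U_t(\mu)=e^{i\mu^\top X_t}-\varphi^*(\mu|X_{t-1}),\qquad
V_t(\nu)=e^{i\nu^\top X_t}-\psi^*(\nu|X_{t+1}).
\]
Under $H_0$,
\begin{equation}\label{eq:md}
\E\{U_t(\mu)\mid X_u,\ u<t\}=0,\qquad \E\{V_t(\nu)\mid X_u,\ u>t\}=0 .
\end{equation}
In particular $U_t(\mu)V_{t-q}(\nu)$ has mean zero for every lag $q\ge2$. The test statistic is the largest of many normalized sums of these products, with the CCFs estimated.

\section{Testing Procedure}\label{sec:test}

We restate Algorithm~1 of ZSLY in vector notation. Throughout, $\|\cdot\|$ is the largest absolute entry of a vector or matrix.

Fix $L\ge2$ and let $T=Ln$. For $\ell=1,\ldots,L-1$, fit conditional densities $\wh f^{(\ell)}_+$ and $\wh f^{(\ell)}_-$, called the generators, to $X_1,\ldots,X_{\ell n}$. ZSLY use mixture density networks, but the method of fitting plays no role here. For each $t\in(\ell n,(\ell+1)n]$, draw $M$ points from $\wh f^{(\ell)}_+(\cdot|X_t)$ and $M$ points from $\wh f^{(\ell)}_-(\cdot|X_t)$. All draws are independent given the data and the generators. Let $\wh\varphi_t$ and $\wh\psi_t$ be the two empirical characteristic functions, and put
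\[
\wh U_t(\mu)=e^{i\mu^\top X_t}-\wh\varphi_{t-1}(\mu),\qquad
\wh V_t(\nu)=e^{i\nu^\top X_t}-\wh\psi_{t+1}(\nu).
\]

Independently of all this, draw $B$ i.i.d.\ standard normal pairs of frequencies $(\mu_b,\nu_b)$. For $2\le q\le Q$, let
\[
\mathcal T_q=\bigcup_{\ell=1}^{L-1}\{\ell n+q,\ldots,(\ell+1)n\},\qquad
N_q=|\mathcal T_q|=T-n-(q-1)(L-1).
\]
With $p=2B(Q-1)$, let $\wh\xi_t\in\R^p$ list the real and imaginary parts of
\[
N_q^{-1/2}\,\wh U_t(\mu_b)\wh V_{t-q}(\nu_b)\,\mathbf 1\{t\in\mathcal T_q\},\qquad 2\le q\le Q,\quad 1\le b\le B .
\]
Define
\begin{equation}\label{eq:stat}
\wh W=\sum_{t=1}^T\wh\xi_t,\qquad \wh S=\|\wh W\|,\qquad
\wh\Sigma=\operatorname{bdiag}\Big(\sum_{t=1}^T\wh\xi_t\wh\xi_t^\top\Big),
\end{equation}
where $\operatorname{bdiag}$ sets to zero each entry whose row and column belong to different lags. Given everything so far, let $\wh Z\sim N(0,\wh\Sigma)$, and let $\wh c_\alpha$ be the conditional $(1-\alpha)$-quantile of $\|\wh Z\|$. The test rejects when $\wh S>\wh c_\alpha$.

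Two conventions need comment. ZSLY's description mentions the upper $\alpha/2$ point. The norm already accounts for both signs, and their proof gives size $\alpha$ for the upper $\alpha$ point used here. They also leave implicit the joint law of the draws at different times. We take fresh draws at each time, and discuss reused random numbers at the end of Appendix~\ref{app:size}.

\section{Theory}\label{sec:theory}

\subsection{Size of the test}

The mixing coefficient $\beta(r)$ is the supremum over $t$ of the total variation distance between the joint law of $(X_u)_{u\le t}$ and $(X_u)_{u\ge t+r}$ and the product of their laws. This distance equals the expected total variation distance between the conditional law of $(X_u)_{u\ge t+r}$ given $(X_u)_{u\le t}$ and its unconditional law.

\begin{assump}\label{as:mix}
There are constants $c_1,c_2>0$ with $\beta(r)\le c_1e^{-c_2r}$ for all $r\ge1$.
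\end{assump}

\noindent This is Assumption~1 of ZSLY without compactness of the support. Next, let
\[
a_\ell(x)=\int|\wh f_+^{(\ell)}(y|x)-f_+^*(y|x)|\,dy+\int|\wh f_-^{(\ell)}(y|x)-f_-^*(y|x)|\,dy .
\]
Given the frequencies, let $\sigma^2$ be the \emph{largest} variance among the real and imaginary parts of $U_t(\mu_b)V_{t-q}(\nu_b)$, over $2\le q\le Q$ and $b\le B$.

\begin{assump}\label{as:main}
There are constants $\kappa_0>1/4$ and $\kappa_1,\kappa_2,\rho>0$ such that:
\begin{enumerate}
\item[(i)] $\int a_\ell^2\,d\pi=O_p(T^{-2\kappa_0})$ for each $\ell$;
\item[(ii)] $\sigma\ge1/\log T$ with probability tending to one;
\item[(iii)] $M\ge\kappa_1T^{\kappa_2}$ and $N_Q\ge\rho T$;
\item[(iv)] $B$ is bounded by a polynomial in $T$.
\end{enumerate}
\end{assump}

\noindent The four parts correspond to those of Assumption~5 of ZSLY, and part (iv) is the same.

For (i), ZSLY assume the rate $T^{-\kappa_0}$ in $L_2(dx\,dy)$, with a compact support $\mathcal X$. Their Lemma~6 passes from $dx$ to $\pi(dx)$, which tacitly uses a bound $f_{\max}$ on the marginal density. With that bound their condition implies ours. Indeed, $\int|\wh f-f^*|\,dy=2\int_{\mathcal X}\max(f^*-\wh f,0)\,dy$, and so
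\[
\int\Big(\int|\wh f-f^*|\,dy\Big)^2d\pi\le4f_{\max}\operatorname{vol}(\mathcal X)\iint_{\mathcal X\times\mathcal X}|\wh f-f^*|^2dx\,dy .
\]
Example~\ref{ex} below shows that a rate in $L_2(dx\,dy)$ alone is not enough.

For (ii), ZSLY bound \emph{every} variance from below by a constant. When the law of the series does not depend on $T$, our condition holds automatically under $H_0$. By conditional independence,
\[
\E|U_t(\mu)V_{t-2}(\nu)|^2=\int\{1-|\varphi^*(\mu|x)|^2\}\{1-|\psi^*(\nu|x)|^2\}\,\pi(dx),
\]
which is positive for $\mu,\nu\ne0$. The first pair of frequencies therefore already gives (ii).

For (iii), ZSLY require $\kappa_2\ge1/2$, while any $\kappa_2>0$ suffices here. Their printed bound $Q\le\max(\rho_0T,T-2)$ admits lags $q>n$, for which the statistic is undefined. Their proof uses it in the form that every $N_q$ is proportional to $T$. This is our condition, and it allows $Q$ to be any fixed fraction, less than one, of $n$.

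\begin{theorem}\label{th:size}
Under $H_0$ and Assumptions~\ref{as:mix} and~\ref{as:main}, $\prob(\wh S>\wh c_\alpha)\to\alpha$ as $T\to\infty$, for every $\alpha\in(0,1)$. The dimension $d$ and the law of the series may depend on $T$, provided that the constants in the assumptions do not.
\end{theorem}

\begin{example}\label{ex}
Let the $X_t$ be i.i.d.\ with distribution function $x^{1/4}$ on $[0,1]$ and density $f$. Take $B=1$ and $Q=2$. Let every generator be $f(y)+\mathbf 1\{x\le1/T\}(2y-1)/4$ on $[0,1]$, so that its error in $L_2(dx\,dy)$ is $O(T^{-1/2})$. Put $G(\mu)=\frac14\int_0^1e^{i\mu y}(2y-1)\,dy$, which is nonzero almost everywhere. Given the frequencies, the products $\wh U_t\wh V_{t-2}$ are bounded and $2$-dependent, with mean $T^{-1/4}G(\mu_1)G(\nu_1)$. Thus $\wh S\to\infty$ in probability while $\wh c_\alpha$ stays bounded, although $H_0$ holds.
\end{example}

As in ZSLY's size theorem, the rate of the generators is a hypothesis. Their Theorem~3, which concerns this rate for mixture density networks, is a separate estimation result that we neither use nor reprove.

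\subsection{Power of the test}

Let $S_0(q,\mu,\nu)=|\E\{U_t(\mu)V_{t-q}(\nu)\}|$.

\begin{assump}\label{as:power}
The law of the series does not depend on $T$, $B\to\infty$, and $\sup_{2\le q\le Q,\,\mu,\,\nu}S_0(q,\mu,\nu)>0$ for all large $T$.
\end{assump}

\noindent For a fixed law, this is implied by Assumption~6 of ZSLY.

\begin{theorem}\label{th:power}
Under Assumptions~\ref{as:mix}, \ref{as:main}(i), (iii), (iv) and~\ref{as:power}, $\prob(\wh S>\wh c_\alpha)\to1$.
\end{theorem}

\noindent This recovers their Theorem~6 for fixed alternatives. We make no claim about alternatives that drift with $T$.

\appendix
\section{Proofs}

The letter $C$ denotes constants that do not depend on $T$. We set $r=\lceil(2/c_2)\log T\rceil$, so that $\beta(r)\le c_1T^{-2}$, and note that $\log p=O(\log T)$. A quantity is \emph{negligible} if it is $O_p(T^{-\eta})$ for some $\eta>0$. Lemmas~\ref{lem:max}--\ref{lem:anti} are proved in Appendix~\ref{app:aux}.

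\subsection{Proof of Theorem~\ref{th:size}}\label{app:size}

It suffices to treat an arbitrary deterministic sequence of frequency sets with $\sigma\ge1/\log T$. Convergence along every such sequence is uniform convergence, which can be integrated over the frequencies. We omit the arguments $\mu_b$ and $\nu_b$.

Define the oracle quantities $\xi_t$, $W$ and $\Sigma^*$ in the same way as $\wh\xi_t$, $\wh W$ and $\wh\Sigma$, with $U,V$ in place of $\wh U,\wh V$. Every residual has modulus at most $2$, so $\|\xi_t\|\le CT^{-1/2}$. Step~1 reduces the problem to these quantities, Step~2 constructs the Stein kernel, and Step~3 compares the distributions.

\paragraph{Step 1.} We show that
\begin{equation}\label{eq:step1}
\|\wh W-W\|\quad\text{and}\quad
R=\max_{q,b}\frac1T\sum_{t\in\mathcal T_q}|\wh U_t\wh V_{t-q}-U_tV_{t-q}|
\quad\text{are negligible.}
\end{equation}
The bound on $R$ will not use $H_0$. Let $\wt U_t,\wt V_t$ be the residuals formed with the exact characteristic functions of the generators. We pass from $\wh U,\wh V$ to $\wt U,\wt V$, and then to $U,V$.

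\emph{Simulation error.} Write
\[
\wh U_t\wh V_{t-q}-\wt U_t\wt V_{t-q}=(\wh U_t-\wt U_t)\wh V_{t-q}+\wt U_t(\wh V_{t-q}-\wt V_{t-q}).
\]
Condition on everything except the forward draws. Then $\wh U_t-\wt U_t$ is a sum of $M$ independent centered terms bounded by $2/M$. Likewise, $N_q^{-1/2}\sum_{t\in\mathcal T_q}(\wh U_t-\wt U_t)\wh V_{t-q}$ is a sum of $N_qM$ such terms bounded by $4/(M\sqrt{N_q})$. By Lemma~\ref{lem:max}, both are $O_p\{(\log T/M)^{1/2}\}$, uniformly in $t,q,b$. The same argument with the backward draws treats the second term. So the simulation error contributes negligibly to both quantities in \eqref{eq:step1}.

\emph{Generator error.} Since $L$ is fixed, we may consider only the summands with $\ell n+q\le t\le(\ell+1)n$, for one $\ell$. Discard those with $t-q<\ell n+r$. There are at most $r$ of them for each $(q,b)$, so their contribution is $O(rT^{-1/2})$. The rest are functions of the $\ell$th pair of generators and of $(X_u)_{u\ge\ell n+r}$. Replacing the joint law of these two objects by the product law changes any probability by at most $\beta(r)\to0$. We may therefore take them to be independent. Put
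\[
A^2=\frac1T\sum_{u=\ell n+r}^{(\ell+1)n}a_\ell(X_u)^2 .
\]
Given the generators, $A^2$ has mean at most $\int a_\ell^2d\pi$. Markov's inequality gives $A=O_p(T^{-\kappa_0})$.

At all frequencies, $|\wt U_t-U_t|\le a_\ell(X_{t-1})$ and $|\wt V_{t-q}-V_{t-q}|\le a_\ell(X_{t-q+1})$. By the Cauchy--Schwarz inequality, the contribution to $R$ is at most $4A$. For $\wh W-W$, expand
\begin{align*}
\wt U_t\wt V_{t-q}-U_tV_{t-q}
={}&U_t(\wt V_{t-q}-V_{t-q})+(\wt U_t-U_t)V_{t-q}\\
&+(\wt U_t-U_t)(\wt V_{t-q}-V_{t-q}),
\end{align*}
multiply by $N_q^{-1/2}$, and sum over the retained $t$. Given the generators, \eqref{eq:md} and $q\ge2$ show that the first sum is a martingale in increasing $t$, and the second is a martingale in decreasing $t$. Their increments have the predictable bounds $2N_q^{-1/2}a_\ell(X_{t-q+1})$ and $2N_q^{-1/2}a_\ell(X_{t-1})$, whose squares sum to at most $CA^2$. By Lemma~\ref{lem:max}, both sums are $O_p(T^{-\kappa_0}\sqrt{\log T})$, uniformly in $q,b$. By the Cauchy--Schwarz inequality, the third sum is at most $C\sqrt TA^2=O_p(T^{1/2-2\kappa_0})$ in modulus, for all $q,b$. As $\kappa_0>1/4$, this proves \eqref{eq:step1}.

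\paragraph{Step 2.} By \eqref{eq:md}, the $\xi_t$ are martingale differences, so
\[
\Sigma:=\operatorname{Cov}(W)=\sum_t\E\,\xi_t\xi_t^\top .
\]
Its largest diagonal entry is $\sigma^2$. If coordinates $j,k$ have lags $q>q'$, then $U_t$ and $\xi_{tk}$ are functions of $(X_u)_{u>t-q}$. The second identity in \eqref{eq:md}, applied to the factor $V_{t-q}$ in $\xi_{tj}$, gives $\E\,\xi_{tj}\xi_{tk}=0$. Hence $\E\Sigma^*=\Sigma$.

For a coordinate $k$ with lag $q$, the summand $\xi_{sk}$ involves only the observations at the times $J_{sk}=\{s-q,s-q+1,s-1,s\}$. Define $D_t\in\R^p$ and the kernel $\tau$ by
\[
D_{tk}=\sum_{s:\ J_{sk}\cap[t,t+r)\ne\emptyset}\xi_{sk},\qquad \tau=\sum_t\xi_tD_t^\top .
\]
For fixed $k$, each $t$ is paired with at most $4r$ values of $s$, and each $s$ with at most $4r$ values of $t$. In particular $\|D_t\|\le CrT^{-1/2}$. The pair $s=t$ is always included, and $\E\,\xi_t\xi_s^\top=0$ for $s\neq t$. Hence $\E\tau=\Sigma$.

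An entry of $\tau$ is a sum of products $\xi_{tj}\xi_{sk}$, each of size at most $C/T$. A given observation occurs in $\xi_{tj}$ for at most four $t$, and in $\xi_{sk}$ for at most four $s$. It therefore occurs in at most $32r$ of the products, and changing it moves the entry by at most $Cr/T$. The same bound holds for $\Sigma^*$. Lemma~\ref{lem:bd} gives
\begin{equation}\label{eq:kernel}
\E\|\tau-\Sigma\|+\E\|\Sigma^*-\Sigma\|\le Cr^2\sqrt{\log T/T}.
\end{equation}
Since $\|\wh\Sigma-\Sigma^*\|\le CR$, it follows that $\|\wh\Sigma-\Sigma\|$ is negligible.

Finally, $W-D_t$ involves only $(X_u)_{u<t}$ and $(X_u)_{u\ge t+r}$. If the latter were independent of $(X_u)_{u\le t}$, then $\xi_t$ would have conditional mean zero given $W-D_t$. Write $|\cdot|_1$ for the sum of the absolute entries of an array. By the definition of $\beta(r)$, every bounded measurable $g:\R^p\to\R^p$ satisfies
\begin{equation}\label{eq:orth}
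|\E\,\xi_t^\top g(W-D_t)|\le CT^{-1/2}\beta(r)\sup_x|g(x)|_1 .
\end{equation}

\paragraph{Step 3.} Put $\lambda=\log^6T$, $\delta=\log^{-4}T$ and $\varepsilon=pe^{-\lambda\delta}$, so that $\varepsilon\to0$. For $z\in\R$, let
\[
h_z(x)=e^{-w(x)},\qquad w(x)=e^{-\lambda z}\sum_{j=1}^p\cosh(\lambda x_j).
\]
Since $|\nabla^kw|_1\le\lambda^kw$, we have $|\nabla^kh_z|_1\le\lambda^k(w+3w^2+w^3)e^{-w}\le C\lambda^k$ for $k=1,2,3$. Moreover, $w(x)\le\varepsilon$ if $\|x\|\le z-\delta$, and $w(x)\ge1/\varepsilon$ if $\|x\|\ge z+\delta$. Therefore
\begin{equation}\label{eq:sandwich}
h_{z-\delta}(x)-\varepsilon\le\mathbf 1\{\|x\|\le z\}\le h_{z+\delta}(x)+\varepsilon .
\end{equation}

Let $Z\sim N(0,\Sigma)$ be independent of everything else. Write $h=h_z$ and $Y=W\sin\theta+Z\cos\theta$ for $0\le\theta\le\pi/2$. Taylor's formula gives
\[
\xi_t^\top\nabla h(Y)=\xi_t^\top\nabla h(Y-D_t\sin\theta)+\sin\theta\;\xi_t^\top\nabla^2h(Y)D_t+O(\lambda^3\|\xi_t\|\|D_t\|^2).
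\]
Take expectations and sum over $t$. Applying \eqref{eq:orth} to the first term on the right, conditionally on $Z$, we get the approximate Stein identity
\begin{equation}\label{eq:stein}
\E\,W^\top\nabla h(Y)=\sin\theta\;\E\langle\tau,\nabla^2h(Y)\rangle+O(\lambda^3r^2T^{-1/2}),
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Gaussian integration by parts gives $\E\,Z^\top\nabla h(Y)=\cos\theta\;\E\langle\Sigma,\nabla^2h(Y)\rangle$. Hence
\[
\frac{d}{d\theta}\E h(Y)=\sin\theta\cos\theta\;\E\langle\tau-\Sigma,\nabla^2h(Y)\rangle+O(\lambda^3r^2T^{-1/2}).
\]
Integrating over $\theta$ and using \eqref{eq:kernel},
\[
\sup_z|\E h_z(W)-\E h_z(Z)|\le C\lambda^2\E\|\tau-\Sigma\|+C\lambda^3r^2T^{-1/2}\to0 .
\]
The same limit holds with $\wh W$ in place of $W$, by \eqref{eq:step1} and the bound $|h_z(\wh W)-h_z(W)|\le\min(1,C\lambda\|\wh W-W\|)$.

Given $\wh\Sigma$, integration by parts shows that $\wh Z$ satisfies \eqref{eq:stein} in place of $W$, with $\tau=\wh\Sigma$ and no error term. The same interpolation therefore yields
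\[
\sup_z|\E\{h_z(\wh Z)\mid\wh\Sigma\}-\E h_z(Z)|\le C\lambda^2\|\wh\Sigma-\Sigma\|=o_p(1).
\]

Let $F$ be the distribution function of $\|Z\|$. By the last two displays and \eqref{eq:sandwich}, both $\prob(\wh S\le z)$ and $\prob(\|\wh Z\|\le z\mid\wh\Sigma)$ lie between $F(z-2\delta)$ and $F(z+2\delta)$, up to errors that are $o_p(1)$ uniformly in $z$. By Lemma~\ref{lem:anti}, $F$ is continuous and
\[
\sup_z\{F(z+2\delta)-F(z-2\delta)\}\le C(\delta\log T)^{1/5}\sqrt{\log T}\to0 .
\]
Consequently,
\begin{equation}\label{eq:kolm}
\sup_z|\prob(\wh S\le z)-F(z)|\to0,\qquad \sup_z|\prob(\|\wh Z\|\le z\mid\wh\Sigma)-F(z)|=o_p(1).
\end{equation}
For a small $\gamma>0$, choose $z_\pm$ with $F(z_\pm)=1-\alpha\pm\gamma$. The second part of \eqref{eq:kolm} gives $z_-\le\wh c_\alpha\le z_+$ with probability tending to one. The first part then gives $|\prob(\wh S>\wh c_\alpha)-\alpha|\le\gamma+o(1)$. Letting $\gamma\to0$ finishes the proof. \hfill$\Box$

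\medskip
\noindent\emph{Remark.} Suppose that the $M$ forward and $M$ backward random inputs are reused at all times within a chunk. Regard them as part of the generators, and let $a_\ell(x)$ be the largest error at $x$ of the $2B$ resulting CCF estimates. Hoeffding's inequality and a union bound give $\int a_\ell^2d\pi=O_p(T^{-2\kappa_0}+\log T/M)$. The argument for the generator error then proves \eqref{eq:step1}, so Theorem~\ref{th:size} also holds for this variant when $\kappa_2>1/2$.

\subsection{Proof of Theorem~\ref{th:power}}

Let $q$ be the smallest lag at which $S_0(q,\cdot,\cdot)$ is not identically zero, so that $q\le Q$ for large $T$. By continuity, $S_0(q,\cdot,\cdot)\ge s$ on a nonempty open set, for some $s>0$. With probability tending to one, some pair $(\mu_b,\nu_b)$ lies in this set. Fix frequencies for which this happens.

By Lemma~\ref{lem:bd} with $c=C/T$, the average of $U_t(\mu_b)V_{t-q}(\nu_b)$ over $\mathcal T_q$ is within $o_p(1)$ of its mean. The bound on $R$ in \eqref{eq:step1} used neither $H_0$ nor Assumption~\ref{as:main}(ii). Hence $\wh S\ge s\sqrt{N_q}/2$ with probability tending to one. The diagonal entries of $\wh\Sigma$ are at most $16$, so \eqref{eq:subg} below and Markov's inequality give $\wh c_\alpha\le4\alpha^{-1}\sqrt{2\log(2p)}=O(\sqrt{\log T})$. The result follows. \hfill$\Box$

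\subsection{Auxiliary lemmas}\label{app:aux}

If $\E e^{\theta Y_j}\le e^{\theta^2v/2}$ for all real $\theta$ and all $j\le m$, then
\begin{equation}\label{eq:subg}
\E\max_{j\le m}|Y_j|\le\sqrt{2v\log(2m)} .
\end{equation}
Indeed, Jensen's inequality gives $\exp(\theta\,\E\max_j|Y_j|)\le2me^{\theta^2v/2}$, and one optimizes over $\theta>0$. The first lemma is the Azuma--Hoeffding inequality in this form. We apply it to complex variables through their real and imaginary parts.

\begin{lemma}\label{lem:max}
For each $j\le m$, let $(d_{tj})_t$ be a finite sequence of real martingale differences, for a filtration that may depend on $j$. Suppose that $|d_{tj}|\le c_{tj}$ with $c_{tj}$ predictable, and put $K=\max_j\sum_tc_{tj}^2$. Then, for every $v>0$,
\[
\E\Big[\max_j\Big|\sum_td_{tj}\Big|\,\mathbf 1\{K\le v\}\Big]\le\sqrt{2v\log(2m)} .
\]
In particular, if $K=O_p(v_T)$ for a deterministic sequence $v_T$, then the maximum is $O_p\{\sqrt{v_T\log(2m)}\}$.
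\end{lemma}

\begin{proof}
Multiply $d_{tj}$ and $c_{tj}$ by the predictable indicator $\mathbf 1\{\sum_{s\le t}c_{sj}^2\le v\}$. This changes nothing on $\{K\le v\}$, so we may assume that $K\le v$ always. Hoeffding's lemma states that a centered variable $\eta$ with $|\eta|\le c$ has $\E e^{\theta\eta}\le e^{\theta^2c^2/2}$. Thus $\exp\{\sum_{s\le t}(\theta d_{sj}-\theta^2c_{sj}^2/2)\}$ is a supermartingale, and \eqref{eq:subg} applies to $Y_j=\sum_td_{tj}$. The last assertion follows from Markov's inequality.
\end{proof}

The next lemma is a bounded differences inequality, proved by McDiarmid's martingale method. \citet{DG15} give a sharper one for geometrically ergodic chains. We can afford to lose the factor $r$, which makes the proof short.

\begin{lemma}\label{lem:bd}
Let $H=H(X_1,\ldots,X_T)$ take values in $\R^m$, and suppose that changing any one argument changes each entry by at most $c$. Then
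\[
\E\|H-\E H\|\le2rc\sqrt{2T\log(2m)}+2cT^2\beta(r).
\]
\end{lemma}

\begin{proof}
Let $\E_t$ denote expectation given $X_1,\ldots,X_t$. Let $H_t$ be $H$ with the arguments at times in $[t,t+r)$ frozen at a fixed point. Then
\[
H-\E H=\sum_{t=1}^T(\E_t-\E_{t-1})(H-H_t)+\sum_{t=1}^T(\E_t-\E_{t-1})H_t .
\]
The first sum is a martingale with increments bounded by $2rc$, and Lemma~\ref{lem:max} applies to it. For the second, obtain $\bar H_t$ from $H_t$ by integrating out $(X_u)_{u\ge t+r}$ under its unconditional law. Each entry of $H_t$ has oscillation at most $Tc$, so $\E\|\E_tH_t-\bar H_t\|\le Tc\beta(r)$. Since $\bar H_t$ is a function of $X_1,\ldots,X_{t-1}$, Jensen's inequality gives the same bound with $\E_{t-1}$ in place of $\E_t$. Each term of the second sum thus has expected norm at most $2Tc\beta(r)$.
\end{proof}

The last lemma is a crude anti-concentration bound that involves only the largest variance. For related and sharper bounds, see \citet[Theorem~3.2]{BO18} and \citet{Vij26}. The integration by parts below is also used by \citet{CCKK26}.

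\begin{lemma}\label{lem:anti}
Let $Z$ be a centered Gaussian vector in $\R^p$ whose largest variance is $\sigma^2>0$. For all $z\in\R$ and $\delta>0$,
\[
\prob(z\le\|Z\|\le z+\delta)\le4(\delta/\sigma)^{1/5}\sqrt{2\log(2p)} .
\]
\end{lemma}

\begin{proof}
Rescale so that $\sigma=1$, and put $m=\sqrt{2\log(2p)}\ge1$ and $u=\delta^{1/5}$. Write $Z_j=v_j^\top\zeta$ with $\zeta$ standard normal, and let $N(y)=\max_j|v_j^\top y|$. The function $N$ is convex and Lipschitz. Off finitely many hyperplanes it is locally linear, with $\nabla N=\pm v_j$ for a maximizing $j$. Below, $N$ and its derivatives are evaluated at $\zeta$, and $|\cdot|$ is the Euclidean norm.

Choose a smooth nondecreasing $g:\R\to[0,1]$ with $g'$ bounded and $g'\ge1/(2\delta)$ on $[z,z+\delta]$. A mollification $\wt N$ of $N$ is convex, so its Laplacian $\Delta\wt N$ is nonnegative. Gaussian integration by parts gives
\[
\E\{g(\wt N)\,\zeta^\top\nabla\wt N\}=\E\{g'(\wt N)|\nabla\wt N|^2+g(\wt N)\Delta\wt N\}\ge\E\{g'(\wt N)|\nabla\wt N|^2\}.
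\]
Remove the mollification by dominated convergence. Since $\zeta^\top\nabla N=N$, \eqref{eq:subg} yields $\E\{g'(N)|\nabla N|^2\}\le\E N\le m$. Therefore
\[
\prob(z\le N\le z+\delta,\ |\nabla N|\ge u^2)\le2\delta m/u^4=2um .
\]
If $|\nabla N|<u^2$, the maximum is attained by a coordinate with standard deviation below $u^2$. Then either $N\le u$, or some such coordinate exceeds $u$ in absolute value. The first event has probability at most $u$, because one coordinate is standard normal. The second has probability at most $u^2m/u$, by \eqref{eq:subg} and Markov's inequality. The three bounds add up to at most $4um$.
\end{proof}

\end{document}
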